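# Wilks' Theorem under Differential Privacy: Doubled Degrees of Freedom for Rate-Optimal Pure Mechanisms at High Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst who knows the privacy mechanism can form the exact likelihood of its output. Wang, Kifer, Lee and Karwa conjectured that, for noisy contingency tables, their recipe for approximating distributions gives the likelihood ratio statistic its classical chi-squared law. We show that this fails for Poisson tables with non-negligible Laplace noise, and that the obstruction is pure differential privacy itself.

Consider a fixed-dimensional model that is Lipschitz in total variation, with $\epsilon\le1$ and $n\epsilon\to\infty$. Suppose an $\epsilon$-differentially private mechanism permits estimation at the optimal rate $1/(n\epsilon)$, as is possible for tables when $\epsilon\sqrt n$ is bounded. Then the tail of the likelihood ratio statistic for $\nu$ parameters, averaged over the parameter space, is asymptotically at least a constant multiple of the $\chi^2_{2\nu}$ tail.

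Conversely, for a Poisson table with $k$ cells and discrete Laplace noise, the statistic of every true hypothesis is stochastically smaller than $\chi^2_{2k}+3k\epsilon/2$, whatever the expected counts. For Poisson tables of fixed size with log-concave noise that has a regular limit at scale $o(n)$, $\chi^2_{2\nu}$ is asymptotically valid when nuisance parameters are integrated out. When they are maximized out, no threshold depending only on $\nu$ is valid for all table sizes.

## 1. Introduction

Differential privacy [Dwork et al., 2006] allows a mechanism to be published along with its output. The likelihood of the release can therefore account for sampling error and privacy noise together. To obtain tests and confidence intervals from it, one still needs a reference distribution. Without privacy, the theorem of Wilks [1938] supplies one for all regular models: the likelihood ratio statistic for $\nu$ parameters is approximately $\chi^2_\nu$.

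Rinott et al. [2018] used this calibration for noisy tables and found that it agreed with simulations. Wang et al. [2018] observed that letting $n\to\infty$ with fixed noise erases the noise from the limit. They proposed a recipe that replaces the data by their Gaussian approximation and leaves the noise in place. In their Section 2 they conjectured that, for the likelihood methods of Rinott et al., the recipe returns the classical distribution. This would offer an approximating distribution that needs no adjustment for the mechanism or the privacy level. The following example suggests otherwise.

**Example 1.1.** *Let $S$ be Poisson with mean $\lambda$, and release $W=S+\xi$, where $P(\xi=j)\propto e^{-\epsilon|j|}$. If $\sqrt\lambda\ll1/\epsilon\ll\lambda$, the likelihood is approximately proportional to $e^{-\epsilon|W-\lambda|}$. The likelihood ratio statistic is then approximately $2\epsilon|W-\lambda|$, which is approximately $\chi^2_2$. A nominal 95% interval covers $\lambda$ about 85% of the time.*

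There are three natural responses.

(Option 1) Look for a better pure mechanism, not necessarily one that adds noise.

(Option 2) Keep the mechanism and change the reference distribution.

(Option 3) Relax the privacy definition and use Gaussian noise.

We study what each option can achieve. Our contributions are the following.

- **Doubling is necessary.** For every pure mechanism in a Lipschitz model, the average tail of the statistic is at least $\mathcal E\,P(\chi^2_{2\nu}>x)$, up to an error that vanishes as $n\epsilon\to\infty$ in fixed dimension. Here $\mathcal E$ measures the mechanism's efficiency. The inequality is asymptotically sharp, and it rules out Option 1 for mechanisms with error $O(1/(n\epsilon))$.
- **Doubling suffices for noisy tables.** For Poisson tables we bound the statistic in terms of $\chi^2_{2k}$ at every sample size and parameter value. In affine multinomial and Poisson models with log-concave noise, the integrated likelihood ratio obeys the exact $\chi^2_{2\nu}$ bound on average over the parameter.
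- **The conjecture is false.** For Poisson tables of fixed size, we find the common limit of the sampling distribution and the recipe. With non-negligible Laplace noise of scale $o(n)$, the classical test against the saturated model is anticonservative at every level. For independence tests with symmetric log-concave noise comparable to the sampling error, the classical limit holds throughout the null only if the limiting noise is Gaussian.
- **Large tables are more fragile.** Consider goodness-of-fit with Laplace noise and $k\to\infty$ cells of common mean $\lambda\ge k^{1/2+\delta}$, where $\epsilon\le1$ and $\lambda\epsilon\to\infty$. The classical test has the right limiting level exactly when $\lambda\epsilon^2\gg k^{1/4}$.

Sections 2 and 3 give related work and background. Section 4 treats arbitrary pure mechanisms, Section 5 treats noisy tables, and Section 6 contains applications. Proofs are in Appendix A.

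## 2. Related Work

Inference from the exact likelihood of a private release was developed by Williams and McSherry [2010], Rinott et al. [2018] and Gong [2022], among others. Smith [2011] showed that classical limits survive for suitable mechanisms when the noise is asymptotically negligible.

Gaboardi et al. [2016] and Rogers and Kifer [2017] kept noise and sampling error on the same scale. The latter constructed quadratic statistics with chi-squared limits under Gaussian noise, and the Gaussian case of Theorem 5.5 is the likelihood analogue of their result. Asiaee and Pal [2026] calibrate inference from Gaussian-perturbed sufficient statistics. Awan and Wang [2023] obtain finite sample validity by simulation. Canonne et al. [2019] and Chen et al. [2026] design powerful private tests. Our question is whether the likelihood of a release has a universal reference distribution.

Outside privacy, Wilks' theorem is known to fail in several ways. Hogg [1956] found doubled degrees of freedom for parameters that determine the support of a distribution. Under pure privacy the support never depends on the parameter, and the doubling instead comes from a Lipschitz constraint. Sur et al. [2019] and Chardon et al. [2026] describe departures from Wilks' theorem in logistic regression.

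The closest upper bounds are those of Agrawal [2020], for the noiseless multinomial, and Fradelizi et al. [2016], for the information content of a log-concave vector. These concern sampling error alone and noise alone, respectively. Theorem 5.2 treats the two together for Poisson counts, and its third part borrows Agrawal's interpolation step. Our lower bound starts from a lemma of Karwa and Vadhan [2018] and is related to the volume arguments of Hardt and Talwar [2010]. For integrated likelihoods, see Berger et al. [1999].

## 3. Notation and Background

### 3.1. Concepts in Privacy

**Definition 3.1** (Dwork et al. [2006])**.** *A mechanism $M$ is $\epsilon$-differentially private, or pure, if $P(M(D)\in E)\le e^\epsilon P(M(D')\in E)$ for all events $E$ and all neighboring datasets $D,D'$.*

The parameter is $\theta\in[0,1]^d$. A *Lipschitz model* is one of the following.

- There are $n$ independent records with law $Q_\theta$, and $d_{TV}(Q_\theta,Q_{\theta'})\le L\|\theta-\theta'\|_1$. Neighbors differ in the value of one record.
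- There are $k$ independent Poisson counts with mean vector $n\mu(\theta)$, and $\|\mu(\theta)-\mu(\theta')\|_1\le L\|\theta-\theta'\|_1$. Neighbors differ by adding or removing one record.

A *noisy table* is $W=S+\xi$, where $S$ is a Poisson or multinomial vector of $k$ counts. The $\xi_j$ are integer valued, independent of each other and of $S$, and have log-concave mass functions without internal zeros. Examples include discrete Gaussian noise, *discrete Laplace* noise $P(\xi_j=i)\propto e^{-\epsilon|i|}$, and truncations of either. Discrete Laplace noise makes a Poisson table $\epsilon$-differentially private.

### 3.2. Other Notation

Let $P_\theta$ be the law of the release $W$, and let $p_\theta(w)$ be a density that is continuous in $\theta$. Write $\theta=(\psi,\zeta)$, where $\psi$ has $\nu\ge1$ coordinates and $\zeta$ is a possibly empty nuisance parameter. The *profile* and *integrated* likelihood ratio statistics are

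$$\Lambda=2\log\frac{\max_{\psi',\zeta'}p_{\psi',\zeta'}(W)}{\max_{\zeta'}p_{\psi,\zeta'}(W)},\qquad 
\bar\Lambda=2\log\frac{\max_{\psi'}\int p_{\psi',\zeta'}(W)\,d\zeta'}{\int p_{\psi,\zeta'}(W)\,d\zeta'}.$$

Both are evaluated at the true $\psi$.

We write $\mathbb P$ and $\mathbb E$ for probability and expectation when $\theta$ is uniform on the cube and $W\sim P_\theta$. Thus $\mathbb P(\Lambda>x)$ is the average noncoverage of the likelihood confidence region with threshold $x$. The symbols $\le_{st}$ and $\Rightarrow$ denote stochastic order and convergence in distribution. The upper $\alpha$ quantile of $\chi^2_m$ is $\chi^2_{m,\alpha}$.

We use two standard facts about log-concavity. Marginals of log-concave functions are log-concave [Prékopa, 1973]. If log-concave densities converge in distribution to a continuous density, that density is log-concave and the convergence is uniform [Cule and Samworth, 2010, Proposition 2]. We also need a comparison lemma, whose log-concave case is standard.

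**Lemma 3.2.** *Let $X$ have a bounded density $f$ on $\mathbb R^\nu$. Put $T=\log(\sup f/f(X))$ and $V(t)=\operatorname{vol}\{f\ge e^{-t}\sup f\}$, and let $a>0$.*

1. *If $V(t)/t^a$ is nonincreasing, then $2T\le_{st}\chi^2_{2a}$. This holds with $a=\nu$ when $f$ is log-concave.*
2. *If $V(t)/t^a$ is strictly increasing, then $P(2T>x)>P(\chi^2_{2a}>x)$ for all $x>0$.*

The proof is in Appendix A.1.

## 4. A Lower Bound for All Pure Mechanisms

Put $K=nL(e^\epsilon-1)$, which has order $n\epsilon$ when $\epsilon\le1$. The following is a form of a lemma of Karwa and Vadhan [2018].

**Lemma 4.1.** *In a Lipschitz model, every $\epsilon$-differentially private mechanism has a likelihood satisfying*
$$|\log p_\theta(w)-\log p_{\theta'}(w)|\le K\|\theta-\theta'\|_1.$$

We measure the accuracy of a mechanism by a normalized Shtarkov [1987] integral, which we call its *efficiency*:

$$\mathcal E=\Big(\frac2K\Big)^d\int\max_\theta p_\theta(w)\,dw.$$

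Here $dw$ is the dominating measure. For every estimator $\tilde\theta(W)$ and every $A>0$,

$$\mathcal E\ge A^{-d}\,\mathbb P\big(\|\tilde\theta-\theta\|_\infty\le A/K\big).\tag{1}$$

Indeed, the probability is an integral of $p_\theta(w)$ in which, for each $w$, the parameter ranges over a set of volume at most $(2A/K)^d$.

**Theorem 4.2.** *In a Lipschitz model with $K\ge2$, every $\epsilon$-differentially private mechanism satisfies*

$$\mathbb P(\Lambda>x)\ \ge\ \mathcal E\,P(\chi^2_{2\nu}>x)-C_dK^{-1/3}\qquad\text{for all }x\ge0,$$

*where $C_d$ depends only on $d$.*

Taking $x=0$ gives $\mathcal E\le1+C_dK^{-1/3}$. By (1), no estimator has error of smaller order than $1/K$. In regular models, sampling error makes this rate attainable only when $\epsilon\sqrt n$ is bounded.

For $\nu=1$, we have $P(\chi^2_2>\chi^2_{1,0.05})\approx0.1465$. So for large $K$, every mechanism with $\mathcal E\ge0.35$ gives nominal 95% intervals that undercover on average. Less efficient mechanisms fail at smaller levels.

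**Corollary 4.3.** *Fix a Lipschitz model and a sequence of pure mechanisms with $K\to\infty$. Suppose that, for a fixed $A$, there are estimators with $\mathbb P(\|\tilde\theta-\theta\|_\infty\le A/K)\ge1/2$.*

1. *For every $0<m<2\nu$ and all sufficiently small $\alpha$, $\liminf\mathbb P(\Lambda>\chi^2_{m,\alpha})>\alpha$. In particular, $\Lambda$ cannot converge to $\chi^2_\nu$ under almost every $P_\theta$. The same holds for $\bar\Lambda$.*
2. *If $\nu=d$, $\alpha\le1/2$ and $\limsup\mathbb P(\Lambda>\chi^2_{d,\alpha})\le2\alpha$, then $A\ge c_d\sqrt{\log(1/\alpha)}$, where $c_d>0$ depends only on $d$.*

The three results are proved in Appendix A.2. They concern calibration across the parameter space, and do not exclude a mechanism tuned to a single null value.

## 5. Approximating Distributions for Noisy Tables

The likelihood of a noisy table is a mixture over the unobserved counts. It nevertheless has a simple shape.

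**Lemma 5.1.** *The likelihood of a noisy table is log-concave in the Poisson means, or in the multinomial cell probabilities.*

The proof is in Appendix A.3.

### 5.1. Finite Sample Guarantees

Given $W$, the density of $\psi$ under $\mathbb P$ is proportional to the integrated likelihood. Lemma 5.1, Prékopa's theorem and Lemma 3.2 therefore give a counterpart to the lower bounds of Section 4.

**Corollary 5.2.** *If the means or cell probabilities of a noisy table are affine in $\theta$, then $\mathbb P(\bar\Lambda>x)\le P(\chi^2_{2\nu}>x)$ for all $n$ and $x$.*

For Poisson tables we can remove the averaging. Let $p_\lambda$ be the mass function of the release at mean vector $\lambda\in[0,\infty)^k$, and define

$$\Lambda^*=2\log\frac{\max_{\lambda'\ge0}p_{\lambda'}(W)}{p_\lambda(W)},\qquad \Lambda^\circ=2\log\frac{p_{W^+}(W)}{p_\lambda(W)}.$$

Here $W^+$ is the coordinatewise positive part, so $\Lambda^\circ$ is the deviance that uses the observed table as the saturated fit. The profile statistic of every true hypothesis, against any alternative, is at most $\Lambda^*$.

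**Theorem 5.3.** *For every noisy Poisson table and every $\lambda\in[0,\infty)^k$, the following hold.*

1. *$\Lambda^*\le_{st}\chi^2_{2k}+2k\log2$.*
2. *With discrete Laplace noise, $\Lambda^*\le_{st}\chi^2_{2k}+3k\epsilon/2$.*
3. *For $0<s<1$, $E e^{s\Lambda^\circ/2}\le(1-s)^{-k}=Ee^{s\chi^2_{2k}/2}$.*

The proof is in Appendix A.4. No lower bound on the expected counts is needed, and the resulting tests are valid simultaneously over all hypotheses.

### 5.2. The Recipe and the Conjecture

The conjecture of Wang et al. [2018] is stated informally. We read it asymptotically, allowing the noise to remain visible in the limit, since that is the purpose of their recipe. Because the likelihood is defined on integers, we round the recipe's Gaussian counts before adding noise.

Fix $k$ and consider noisy Poisson tables with means $n\mu(\theta)$. We make three assumptions.

(A1) The map $\mu:[0,1]^d\to(0,\infty)^k$ is $C^1$ and injective, its derivative is injective, and the true $\theta$ is interior.

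(A2) For some $a_n=o(n)$, we have $\sqrt n/a_n\to\tau<\infty$ and $\xi_j/a_n\Rightarrow\eta_j$.

(A3) The vector with independent coordinates $Y_j=\tau\sqrt{\mu_j(\theta)}\,Z_j+\eta_j$ has a positive continuous density $f$. Here $Z_j$ is standard Gaussian and independent of $\eta_j$.

Assumption (A3) is automatic if $\tau>0$. Let $L_1$ be the range of the derivative of $\mu$ at $\theta$, and let $L_0$ be the range of its derivative in $\zeta$. Put $m(y)=\int_{L_0}f(y-h)\,dh$, with $m=f$ if $L_0=\{0\}$.

**Theorem 5.4.** *Under (A1)–(A3), both for the true release and for the recipe,*

$$\Lambda\Rightarrow\Lambda_\infty=2\log\frac{\max_{h\in L_1}f(Y-h)}{\max_{h\in L_0}f(Y-h)},\qquad
\bar\Lambda\Rightarrow\bar\Lambda_\infty=2\log\frac{\max_{h\in L_1}m(Y-h)}{m(Y)}.$$

*The first limit is unchanged if either maximization is extended to further mean vectors $n\mu'$ with $\mu'$ bounded away from $\mu(\theta)$.*

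The last sentence covers the usual tests of log-linear models, with maximization over the whole model.

**Theorem 5.5.** *Under (A1)–(A3), the following hold.*

1. *$\bar\Lambda_\infty\le_{st}\chi^2_{2\nu}$ and $\Lambda_\infty\le_{st}\chi^2_{2d}$.*
2. *If every $\eta_j$ is Gaussian or zero, both limits are $\chi^2_\nu$.*
3. *If every $\eta_j$ is centered Laplace with positive scale and $d=k$, then*
$$P(\Lambda_\infty>x)\ \ge\ P(\bar\Lambda_\infty>x)\ >\ P(\chi^2_\nu>x)\qquad\text{for every }x>0.$$

The proofs are in Appendices A.5 and A.6. Part 2 confirms the classical calibration when the noise is negligible. Part 3 disproves the conjecture for every smooth hypothesis tested against the saturated model.

## 6. Applications

### 6.1. Goodness-of-fit with Laplace Noise

Let $d=k$ and $\mu_j(\theta)=1+\theta_j$, so that $L=1$. Use discrete Laplace noise with $\epsilon\sqrt n\to0$ and $n\epsilon\to\infty$. With $a_n=1/\epsilon$, the $Y_j$ are standard Laplace, and

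$$\Lambda_\infty=\bar\Lambda_\infty=2\sum_{j\le\nu}|Y_j|\sim\chi^2_{2\nu}.$$

Applying (1) to $\tilde\theta_j=W_j/n-1$ gives $\liminf\mathcal E\ge((1-e^{-A})/A)^d$ for every $A>0$. Hence $\mathcal E\to1$.

This example attains equality in the limit in Theorem 4.2 and Corollary 5.2. With $\nu=k$, it does so in Theorem 5.3(2) as well.

### 6.2. Test of Independence

Rinott et al. [2018] used truncated noise, which need not have a Laplace limit. The following result covers such noise.

**Theorem 6.1.** *Consider the independence test in an $r\times c$ Poisson table with $r,c\ge2$. Assume (A2) with $\tau>0$, and let the $\eta_{ij}$ be identically distributed and symmetric. Then $\Lambda_\infty\sim\chi^2_{(r-1)(c-1)}$ at every positive null mean table if and only if $\eta_{11}$ is Gaussian or zero.*

The proof is in Appendix A.7.

### 6.3. The Effect of Nuisance Parameters

Consider a table with $b$ binary factors, $k=2^b$ cells and equal means. Test that the highest-order interaction vanishes, so that $\nu=1$ and $L_0=a^\perp$ for some $a\in\{-1,1\}^k$. With the noise of Section 6.1, $\Lambda_\infty$ is twice the $\ell_1$ distance from $Y$ to $L_0$. Therefore

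$$\Lambda_\infty=2|\langle a,Y\rangle|\ \overset{d}{=}\ 2|Y_1+\dots+Y_k|.$$

For the $2\times2$ independence test, convolution gives

$$P(\Lambda_\infty>2t)=e^{-t}\,\frac{48+33t+9t^2+t^3}{48}.$$

The nominal 5% test therefore has a limiting Type I error of about 46%. As $k$ grows, $\Lambda_\infty$ has order $\sqrt k$, and the error of any fixed threshold tends to one.

By Theorem 5.5(1), the integrated statistic is asymptotically valid with the $\chi^2_2$ threshold for every fixed $k$. When the noise is negligible, this threshold widens a 95% interval by about 25%.

### 6.4. Trading Accuracy for the Classical Calibration

The order in Corollary 4.3(2) is sharp. Take the setting of Section 6.1 with $\nu=k$. For $T\ge1$, let $H(y)=y^2/2$ on $[-T,T]$ and $H(y)=T|y|-T^2/2$ elsewhere. Noise with mass proportional to $\exp(-H(\epsilon j/T))$ is $\epsilon$-differentially private and gives error of order $T/(n\epsilon)$.

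With $a_n=T/\epsilon$, each $Y_j$ has density proportional to $e^{-H}$, and $\Lambda_\infty=2\sum_jH(Y_j)$. Both $Y_j$ and a standard Gaussian lie in $[-T,T]$ with probability at least $1-e^{-T^2/2}$, and their conditional laws on this interval agree. Hence

$$d_{TV}(\Lambda_\infty,\chi^2_k)\le ke^{-T^2/2}.$$

For $\alpha\le1/2$, the choice $T=\sqrt{2\log(k/\alpha)}$ makes the limiting Type I error at most $2\alpha$.

### 6.5. Goodness-of-fit in Large Tables

Small errors accumulate across cells. The classical test can therefore fail even when the noise contributes a vanishing fraction of each cell's variance.

**Theorem 6.2.** *Let all $k$ Poisson cells have mean $\lambda$, and add discrete Laplace noise with $\epsilon\le1$. Suppose that $k\to\infty$, $\lambda\ge k^{1/2+\delta}$ for a fixed $\delta>0$, $\lambda\epsilon\to\infty$, and $\lambda\epsilon^2/k^{1/4}\to q\in[0,\infty]$. Then for each $\alpha\in(0,1)$,*

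$$P(\Lambda^*>\chi^2_{k,\alpha})\longrightarrow\Phi\Big(\Phi^{-1}(\alpha)+\frac{3}{\sqrt2\,q^2}\Big),$$

*where $\Phi$ is the standard Gaussian distribution function. The limit is $1$ if $q=0$ and $\alpha$ if $q=\infty$.*

The proof is in Appendix A.8. In terms of the expected total count $k\lambda$, the transition occurs at order $k^{5/4}/\epsilon^2$.

## 7. Conclusions

Using the exact likelihood does not by itself give the classical calibration under differential privacy. In Lipschitz models, pure mechanisms with error $O(1/(n\epsilon))$ need at least twice the usual degrees of freedom for validity at all levels. For the noisy tables studied here, twice is enough once nuisance parameters are integrated out.

With $2\nu$ degrees of freedom and nuisance parameters present, our guarantees are either averaged over the parameter or asymptotic. A finite sample guarantee at every parameter value remains open, as does a multinomial version of Theorem 5.3.

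## Appendix A. Proofs

### A.1. Proof of Lemma 3.2

Fix $t>0$. By Fubini's theorem,

$$\frac{P(T>t)}{P(T\le t)}=\frac{\int_t^\infty e^{-s}\big(V(s)-V(t)\big)\,ds}{e^{-t}V(t)+\int_0^te^{-s}V(s)\,ds}.$$

Replacing $V$ by $V_0(s)=V(t)(s/t)^a$ gives the corresponding odds for $\chi^2_{2a}/2$. If $V(s)/s^a$ is nonincreasing, then $V\ge V_0$ below $t$ and $V\le V_0$ above $t$. The odds for $T$ are therefore no larger. If the ratio is strictly increasing, both comparisons reverse strictly.

For log-concave $f$, take the upper semicontinuous version and translate a mode to the origin. For $s<t$, the level set defining $V(s)$ contains $s/t$ times the one defining $V(t)$. Hence $V(s)\ge(s/t)^\nu V(t)$. □

### A.2. Proofs for Section 4

*Proof of Lemma 4.1.* Fix an output event $E$. In the first sampling scheme, change the records' laws one at a time. Let $h(x)$ be the probability of $E$ given that the record being changed equals $x$. Privacy gives $\sup h\le e^\epsilon\inf h$, so

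$$\int h\,dQ_\theta\le\big(1+(e^\epsilon-1)\,d_{TV}(Q_\theta,Q_{\theta'})\big)\int h\,dQ_{\theta'}.$$

In the Poisson scheme, let $h(S)=P(M(S)\in E\mid S)$. The derivative of $Eh(S)$ in the $j$th mean is $E[h(S+e_j)-h(S)]$, whose absolute value is at most $(e^\epsilon-1)Eh(S)$.

In both cases $P_\theta(E)\le e^{K\|\theta-\theta'\|_1}P_{\theta'}(E)$. Choose densities relative to one of these laws for all rational $\theta$. Outside a common null set they are positive and satisfy the same inequalities. Extend them by continuity. □

*Proof of Theorem 4.2.* Rescale the parameter cube to $[0,K]^d$. Given $W$, define

$$D(\theta)=\log\frac{\max_{\theta'}p_{\theta'}(W)}{p_\theta(W)},\qquad G(\psi)=\min_\zeta D(\psi,\zeta),\qquad N=\int e^{-D(\theta)}\,d\theta.$$

Both $D$ and $G$ are 1-Lipschitz in $\ell_1$ and have minimum zero. Moreover, $\Lambda=2G(\psi)$, and the conditional density of $\theta$ is $e^{-D}/N$.

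Integrating against the marginal density of $W$ gives $\mathcal E=2^d\,\mathbb E[1/N]$. Integrating the Lipschitz bound around a minimizer of $D$ gives $N\ge(1-e^{-K/2})^d\ge2^{-d}$. Thus $\mathcal E\le4^d$.

*The boundary.* Put $T=\frac12\log K$. Let $B$ be the event that some point with $D\le T$ lies within $\ell_\infty$ distance $T$ of the boundary.

On $B$, such a point is a vertex of a unit subcube on which $D\le T+d$. This subcube lies within distance $T+1$ of the boundary. The layer of that width therefore has conditional probability at least $e^{-T-d}/N$. Its unconditional probability is at most $2d(T+1)/K$, so

$$\mathbb E[\mathbf 1_B/N]\le2d(T+1)e^{T+d}/K.\tag{2}$$

*The nuisance coordinates.* Suppose $B$ does not occur and $G(\psi)\le T$. A minimizer $\zeta^*$ is then more than $T$ from the boundary. Since $D(\psi,\zeta)\le G(\psi)+\|\zeta-\zeta^*\|_1$,

$$\int e^{-D(\psi,\zeta)}\,d\zeta\ge\big(2(1-e^{-T})\big)^{d-\nu}e^{-G(\psi)}.\tag{3}$$

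*The coordinates of interest.* Continue to assume that $B$ does not occur. Let $t=x/2<T$, and choose $\hat\psi$ with $G(\hat\psi)=0$. In polar coordinates $\psi=\hat\psi+ru$ with $\|u\|_1=1$, Lebesgue measure is
$$\frac{2^\nu}{(\nu-1)!}\,r^{\nu-1}\,dr\,\sigma(du)$$
for a probability measure $\sigma$.

Since $G>T$ on the boundary, the function $g(r)=G(\hat\psi+ru)$ reaches $T$ on every ray. Also $g(r)\le r$ and $|g'|\le1$ almost everywhere. Therefore

$$\int\mathbf 1_{\{t<g\le T\}}e^{-g}r^{\nu-1}dr\ \ge\ \int\mathbf 1_{\{t<g\le T\}}e^{-g}g^{\nu-1}|g'|\,dr\ \ge\ \int_t^Te^{-y}y^{\nu-1}dy.$$

Integrating over $u$ and using (3) gives, outside $B$,

$$\mathbb P(\Lambda>x\mid W)\ge\frac{2^d}N(1-e^{-T})^d\,P(x<\chi^2_{2\nu}\le2T).$$

Now take expectations. The right side of (2), $e^{-T}$ and $P(\chi^2_{2\nu}>2T)$ are all $O_d(K^{-1/3})$. Since $\mathcal E\le4^d$, the theorem follows for $x<2T$. For $x\ge2T$, its right side is nonpositive once $C_d$ is large enough. □

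*Proof of Corollary 4.3.* By (1) and Theorem 4.2,

$$\liminf\mathbb P(\Lambda>x)\ge\tfrac12A^{-d}P(\chi^2_{2\nu}>x).$$

For fixed $m$, $P(\chi^2_m>x)$ is within constant factors of $(1+x)^{m/2-1}e^{-x/2}$. This proves the inequality in part 1. The statement about almost every $\theta$ follows by dominated convergence.

The integrated likelihood defines a $\nu$-parameter family with the same Lipschitz constant. That constant was the only consequence of privacy used in Theorem 4.2, so the argument also applies to $\bar\Lambda$.

For part 2, take $x=\chi^2_{d,\alpha}$. The same comparison gives $A^{-d}(1+x)^{d/2}=O_d(1)$, and $\log(1/\alpha)=O_d(1+x)$. □

### A.3. Proof of Lemma 5.1

In the Poisson case it suffices to treat one cell. Its mass function $p_\lambda$ is a convolution of log-concave sequences, so it is log-concave in $w$. Since $\partial_\lambda p_\lambda(w)=p_\lambda(w-1)-p_\lambda(w)$,

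$$p_\lambda(w)\,\partial_\lambda^2p_\lambda(w)-\big(\partial_\lambda p_\lambda(w)\big)^2=p_\lambda(w)p_\lambda(w-2)-p_\lambda(w-1)^2\le0.$$

In the multinomial case, let $g_j$ be the noise mass functions. The likelihood of the probability vector $\pi$ is

$$n!\sum_{x_1+\dots+x_k=n}e^{-F(x)}\prod_j\frac{\pi_j^{x_j}}{x_j!},\qquad F(x)=-\sum_j\log g_j(w_j-x_j).$$

The function $F$ is separable and convex on the discrete simplex, hence M-convex. By Brändén and Huh [2020, Theorems 3.14 and 2.30], a polynomial of this form with M-convex $F$ is Lorentzian, and therefore log-concave on the positive orthant. □

### A.4. Proof of Theorem 5.3

Both statistics are sums of independent cell contributions, so take $k=1$. Let $\pi_\lambda$ be the Poisson mass function and $g$ the noise mass function. Let $\hat\lambda=\hat\lambda(w)$ maximize the likelihood, and put $D(w)=\log(p_{\hat\lambda}(w)/p_\lambda(w))$.

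*Part 1.* The kernels $\pi_\lambda(x)$ and $g(w-x)$ are totally positive of order two, and so is their composition [Karlin, 1968]. Thus $p_\lambda(w)$ has monotone likelihood ratio. If $\hat\lambda>\lambda$, summing over $w'\ge w$ gives

$$P_\lambda(W\ge w)\le e^{-D(w)}P_{\hat\lambda}(W\ge w).$$

If $\hat\lambda<\lambda$, the same holds for lower tails. For $t\ge0$, split $\{D>t\}$ according to the sign of $\hat\lambda-\lambda$. This gives

$$P_\lambda(D>t)\le e^{-t}\Big(\sup_{w:\hat\lambda>0}P_{\hat\lambda}(W\ge w)+\sup_wP_{\hat\lambda}(W\le w)\Big).\tag{4}$$

The sum in parentheses is at most 2. Hence $2D\le_{st}\chi^2_2+2\log2$.

*Part 2.* Here $g(0)=\tanh(\epsilon/2)\le\epsilon/2$. If $w\le0$, then $\hat\lambda=0$ and $P_0(W\le w)\le(1+g(0))/2$.

Let $w\ge1$. For $u>0$ and $j\ge0$, put $c_j(u)=\pi_u(w+j)-\pi_u(w-1-j)$. Pairing these two values of the count gives

$$\begin{aligned}
-\partial_up_u(w)&=g(0)(1-e^{-\epsilon})\sum_jc_j(u)e^{-\epsilon j},\\
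P_u(W\ge w)&=\tfrac12+\tfrac12\sum_jc_j(u)P(|\xi|\le j),\\
2(u-w)+1&=\sum_jc_j(u)(2j+1).
\end{aligned}\tag{5}$$

For $j\ge w$ we have $c_j(u)>0$. For $j<w$,

$$\frac{\pi_u(w+j)}{\pi_u(w-1-j)}=\frac uw\prod_{i=1}^j\frac{u^2}{w^2-i^2}.$$

If $u\ge w$, all $c_j(u)$ are nonnegative, so the likelihood is strictly decreasing. Its derivative at zero is $g(w-1)-g(w)>0$. Therefore $0<\hat\lambda<w$ and $\sum_jc_j(\hat\lambda)e^{-\epsilon j}=0$.

At $u=\hat\lambda$, the displayed ratio starts below one and is log-convex in $j$. So $c_j(\hat\lambda)$ changes sign once, from negative to positive, say at $j_0$. For any nonnegative nondecreasing sequence $b_j$,

$$\sum_jc_j(\hat\lambda)b_j=\sum_jc_j(\hat\lambda)e^{-\epsilon j}\big(b_je^{\epsilon j}-b_{j_0}e^{\epsilon j_0}\big)\ge0.$$

Applying this to the last two lines of (5) gives

$$P_{\hat\lambda}(W\ge w)\ge\tfrac12,\qquad w-\tfrac12\le\hat\lambda<w.\tag{6}$$

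Since no value of $W$ has probability above $g(0)$, we obtain $P_{\hat\lambda}(W\le w)\le\frac12+g(0)$.

For the other tail, use $c_j(w)\ge0$ and $P(|\xi|\le j)\le(2j+1)g(0)$ in (5):

$$P_{\hat\lambda}(W\ge w)\le P_w(W\ge w)\le\tfrac12+\tfrac12g(0).$$

The sum in (4) is thus at most $1+3\epsilon/4\le e^{3\epsilon/4}$. This gives $2D\le_{st}\chi^2_2+3\epsilon/2$.

*Part 3.* By Lemma 5.1,

$$Ee^{s\Lambda^\circ/2}=\sum_wp_{w^+}(w)^sp_\lambda(w)^{1-s}\le\sum_wp_{sw^++(1-s)\lambda}(w)=\sum_jg(j)\sum_{x\ge0}\pi_{u_j(x)}(x),$$

where $u_j(x)=s(x+j)^++(1-s)\lambda$. Fix $j$. The increments of $u_j$ lie in $[0,s]$.

Let $\Pi$ be a unit-rate Poisson process. The inner sum is the expected number of integers $x\ge0$ with $\Pi(u_j(x))=x$. The event that the first solution is $x_0$ is determined by the process up to time $u_j(x_0)$. Given this event, $x_0+i$ is a solution with probability

$$\pi_{u_j(x_0+i)-u_j(x_0)}(i)\le\pi_{si}(i),$$

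because $\pi_u(i)$ increases in $u$ on $[0,i]$. The inner sum is therefore at most

$$\sum_{i\ge0}\frac{i^i(se^{-s})^i}{i!}=\frac1{1-s},$$

by the classical series for the tree function. □

### A.5. Proof of Theorem 5.4

Write $\mu=\mu(\theta)$ and let $h_n\to h$. Under the mean vector $\lambda_n=n\mu+a_nh_n$, assumption (A2) gives $(W-\lambda_n)/a_n\Rightarrow Y$.

Each cell has a log-concave mass function. Its maximum is at most that of the Poisson mass function, and so tends to zero. Interpolate it log-linearly between consecutive support points. By unimodality, the integrals of the interpolant over half-lines differ from the corresponding sums by at most a constant times this maximum. After normalization and rescaling, the interpolants are therefore log-concave densities converging in distribution to $Y_j$. They converge uniformly, by the fact quoted in Section 3.2.

Consequently, if $w_n=n\mu+a_ny_n$ is an integer vector and $y_n\to y$, then

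$$\ell_n(h):=a_n^k\,p_{n\mu+a_nh}(w_n)\longrightarrow f(y-h)$$

uniformly on compact sets of $h$. These sets eventually correspond to positive means because $a_n=o(n)$.

Choose $R$ so that $f(y-h)<f(y)/e$ when $|h|=R$. By Lemma 5.1, $\ell_n$ is log-concave. Hence, for large $n$,

$$\ell_n(h)\le Ce^{-|h|/R}\quad\text{whenever }n\mu+a_nh\ge0.\tag{7}$$

Now write $\theta'=\theta+(a_n/n)u$. The corresponding $h=n(\mu(\theta')-\mu)/a_n$ converges to $D\mu(\theta)u$ locally uniformly. By (A1) and compactness, $|h|\ge c|u|$ throughout the cube.

The rescaled likelihood thus converges locally uniformly in $u$ and has an exponential envelope. Its maxima, its integrals over the nuisance coordinates, and the maxima of those integrals all converge. Jacobian factors cancel in the ratios. So the statistics at $w_n$ converge to the stated functions of $y$. By (7), vectors $\mu'$ bounded away from $\mu$ do not affect the limiting maxima.

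Both the true release and the recipe satisfy $(W-n\mu)/a_n\Rightarrow Y$. The extended continuous mapping theorem completes the proof. □

### A.6. Proof of Theorem 5.5

*Part 1.* The projection of $Y$ onto $L_0^\perp$ has density $m$, which is log-concave. Condition on its component in $L_1^\perp$. The remaining component has a log-concave density on a space of dimension $\nu$. The statistic $\bar\Lambda_\infty$ is twice the log ratio of this density's maximum to its observed value, so Lemma 3.2 applies.

Replacing $L_0$ by $\{0\}$ can only increase $\Lambda_\infty$. The same argument then gives the bound $\chi^2_{2d}$.

*Part 2.* After whitening $Y$, both statistics are the squared length of a projection of a standard Gaussian vector onto $\nu$ dimensions if $Y$ is centered. A known nonzero mean merely translates $Y$ and $f$ together.

*Part 3.* A Laplace variable is a centered Gaussian with exponentially distributed variance. Each coordinate density $f_j$ is therefore a Gaussian scale mixture. Log-convexity of Laplace transforms shows that

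$$U_j(y):=\log\frac{f_j(0)}{f_j(y)}=G_j(y^2),$$

where $G_j$ is increasing and concave with $G_j(0)=0$. By concavity and subadditivity,

$$U_j(y+h)+U_j(y-h)\le2G_j(y^2+h^2)\le2U_j(y)+2U_j(h).$$

Sum over coordinates and use the arithmetic–geometric mean inequality to get

$$\tfrac12\big(f(y+h)+f(y-h)\big)\ge f(y)f(h)/f(0).$$

Integrating over $h\in L_0$ gives $m(y)/m(0)\ge f(y)/f(0)$. The left side is invariant under translation by $L_0$, and both $f$ and $m$ peak at zero. Since $L_1=\mathbb R^k$, it follows that $\bar\Lambda_\infty\le\Lambda_\infty$.

Conditionally on the mixing variances, the projection of $Y$ onto $L_0^\perp$ is Gaussian with some covariance $\Gamma$. For a unit vector $u$ in that space,

$$m(ru)=E\big[\det(2\pi\Gamma)^{-1/2}\exp(-r^2u^{\mathsf T}\Gamma^{-1}u/2)\big].$$

The variable $u^{\mathsf T}\Gamma^{-1}u$ is not almost surely constant, since it strictly decreases when all mixing variances increase. Thus $\log(m(0)/m(ru))$ is strictly concave in $r^2$, and it increases from zero to infinity.

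If it reaches $t$ at radius $r_u(t)$, then $r_u(t)^2/t$ is strictly increasing. Integrating $r_u(t)^\nu$ over directions shows that $V(t)/t^{\nu/2}$ is strictly increasing for the density $m$. Lemma 3.2(2) gives the strict inequality. □

### A.7. Proof of Theorem 6.1

Sufficiency is Theorem 5.5(2). For necessity, consider the null tables

$$\mu_{11}=\delta^{-2},\qquad\mu_{i1}=\mu_{1j}=\delta^{-1},\qquad\mu_{ij}=1\quad(i,j\ge2).$$

In $L_0$, the first row and column of $h$ are free. The inner entries are

$$h_{ij}=\delta h_{i1}+\delta h_{1j}-\delta^2h_{11}.$$

Each $f_{ij}$ is symmetric and log-concave. With $U_{ij}=\log(f_{ij}(0)/f_{ij})\ge0$, we have

$$\Lambda_\infty=2\min_{h\in L_0}\sum_{i,j}U_{ij}(Y_{ij}-h_{ij}).$$

The inner cells share a function $U$ that does not depend on $\delta$.

Let $\delta\to0$. Choosing $h=Y$ on the first row and column makes the inner $h_{ij}$ of order $O_P(\sqrt\delta)$. Therefore

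$$\Lambda_\infty\le2\sum_{i,j\ge2}U(Y_{ij})+o_P(1).$$

In particular, every term at a minimizer is $O_P(1)$.

On the first row and column, $Y_{ij}/\sqrt{\mu_{ij}}\Rightarrow N(0,\tau^2)$. Hence the convex functions $U_{ij}(\sqrt{\mu_{ij}}\,y)$ converge locally uniformly to $y^2/(2\tau^2)$. A minimizer must then have $h_{ij}=O_P(\sqrt{\mu_{ij}})$ in those cells, and so $h_{ij}=O_P(\sqrt\delta)$ in the inner cells. Dropping the nonnegative terms from the first row and column gives the reverse inequality.

If $\Lambda_\infty$ has the classical law for every $\delta$, so does $2\sum_{i,j\ge2}U(Y_{ij})$. Its terms are independent and identically distributed, so Laplace transforms give $2U(Y_{22})\sim\chi^2_1$.

The law of $U(Y_{22})$ is proportional to $e^{-t}\,dV(t)$, where $V(t)$ is the length of $\{U\le t\}$. Thus $V(t)$ is proportional to $\sqrt t$. These level sets are symmetric intervals, so $U$ is quadratic and $Y_{22}$ is Gaussian. Dividing its characteristic function by that of $\tau Z_{22}$ shows that $\eta_{22}$ is Gaussian or zero. □

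### A.8. Proof of Theorem 6.2

The statistic is a sum of $k$ independent copies of the one-cell statistic $X$. By Theorem 5.3(1), $X$ has uniformly exponential tails.

Let $v=\operatorname{Var}\xi$ and $\gamma=v/\lambda$. Then $v\asymp\epsilon^{-2}$, and $v\sim2\epsilon^{-2}$ as $\epsilon\to0$. Passing to subsequences, we may assume that $\gamma$ converges in $[0,\infty]$.

If its limit is positive, then $q=0$ and $\epsilon\to0$. Apply Theorems 5.4 and 5.5(3) to one cell, with $n=\lambda$ and $a_n=1/\epsilon$. Together with uniform integrability, they give $\lim EX>1$. Chebyshev's inequality shows that the rejection probability tends to one.

Now suppose $\gamma\to0$. Then $X\Rightarrow\chi^2_1$ and $\operatorname{Var}X\to2$. We will prove

$$EX=1+\tfrac34\gamma^2(1+o(1))+O(\lambda^{-1}\log^3\lambda).\tag{8}$$

Given (8), the assumption $\lambda\ge k^{1/2+\delta}$ implies

$$\frac{k(EX-1)}{\sqrt{2k}}\to\frac3{\sqrt2\,q^2},$$

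where we use that $\epsilon\to0$ whenever $q<\infty$. Lyapunov's central limit theorem then gives the result.

*A local expansion.* Put

$$\sigma^2=\lambda+v,\qquad\kappa_3=\lambda/\sigma^3,\qquad\kappa_4=3v^2/\sigma^4,\qquad\omega=\lambda^{-1}+\gamma^3.$$

The characteristic function of $(W-\lambda)/\sigma$ is

$$\Psi(t)=\frac{\exp\{\lambda(e^{it/\sigma}-1-it/\sigma)\}}{1+v(1-\cos(t/\sigma))}.$$

Taylor's theorem gives $\Psi(t)=e^{-t^2/2+B(t)}$, where

$$B(t)=\kappa_3(it)^3/6+\kappa_4t^4/24+O\big(\omega(t^4+t^6)\big).$$

In particular, $|B(t)|^2=O(\omega(1+t^{12}))$. For $\gamma\le1$ and $|t|\le\pi\sigma$, the Poisson factor gives $|\Psi(t)|\le e^{-t^2/\pi^2}$.

Use $|e^B-1-B|\le|B|^2\max(1,|e^B|)$ and Fourier inversion. Uniformly in $w$, with $z=(w-\lambda)/\sigma$, we obtain

$$\sigma p_\lambda(w)=\varphi(z)\Big(1+\frac{\kappa_3}6(z^3-3z)+\frac{\kappa_4}{24}(z^4-6z^2+3)\Big)+O(\omega),\tag{9}$$

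where $\varphi$ is the standard Gaussian density. The corresponding moment generating function shows that $Ee^{|W-\lambda|/\sigma}$ is bounded.

*The denominator of the likelihood ratio.* Write $p=p_\lambda$ and $r(w)=\varphi(z)/\sigma$. By Poisson summation, $\sum_wr(w)=1+O(\omega)$. Since $W$ has variance $\sigma^2$,

$$-E\log p(W)=\tfrac12\log(2\pi e\sigma^2)-J,\qquad J=\sum_wp\log(p/r).$$

Jensen's inequality gives $J\ge-O(\omega)$. For an upper bound, let $b=\log(1/\omega)$ and split the sum into three ranges.

- On $|z|\le\sqrt{2b}$, use $p\log(p/r)\le(p-r)+(p-r)^2/r$. The first terms sum to at most $O(\omega)$, because $r$ has mass $1-O(\omega)$ there. By (9) and $\varphi(z)\ge\omega/\sqrt{2\pi}$, the second terms sum to $O(\kappa_3^2+\kappa_4^2+\omega\sqrt b)=O(\omega\sqrt b)$.
- On $\sqrt{2b}<|z|\le3b$, (9) gives $\sigma p=O(\omega)$, since $\kappa_3b^{3/2}+\kappa_4b^2=O(1)$. Also $\log(p/r)\le C+z^2/2$ everywhere. This range contributes at most $O(\omega b^3)$.
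- On $|z|>3b$, the same bound on $\log(p/r)$ and the exponential moment give at most $O(\omega)$.

Therefore

$$-E\log p_\lambda(W)=\tfrac12\log(2\pi e\sigma^2)+O(\omega b^3).\tag{10}$$

*The numerator of the likelihood ratio.* Suppose $|w-\lambda|\le\lambda/2$. By (6), $|\hat\lambda-w|\le1/2$. Applying (9) at the mean $\hat\lambda$ gives

$$\log p_{\hat\lambda}(w)=F(w)+O(\omega),\qquad F(w)=-\tfrac12\log\big(2\pi(w+v)\big)+\frac{3v^2}{8(w+v)^2}.$$

On this range $F'=O(\lambda^{-1})$ and $F''=O(\lambda^{-2})$.

The complementary event has probability $O(e^{-c\sqrt\lambda})$. Its contribution is negligible, because
$$1\ge p_{\hat\lambda}(w)\ge\pi_\lambda(\lfloor\lambda\rfloor)\,g(w-\lfloor\lambda\rfloor)$$
implies $|\log p_{\hat\lambda}(w)|=O(\log\lambda+|w-\lambda|)$. Expanding $F$ about $\lambda=EW$ now gives

$$E\log p_{\hat\lambda(W)}(W)=-\tfrac12\log(2\pi\sigma^2)+\frac{3v^2}{8\sigma^4}+O(\omega).\tag{11}$$

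Adding (10) and (11) and doubling gives $EX=1+3v^2/(4\sigma^4)+O(\omega b^3)$. Finally,

$$\omega b^3\le\lambda^{-1}\log^3\lambda+27\gamma^3\log^3(1/\gamma),$$

and the last term is $o(\gamma^2)$. This proves (8). □
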